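# A Cube-Root Barrier for Constrained Learning in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-Learner of Cai, Fonseca, Hou, and Namkoong fits an outcome model under the constraint that its estimated first-order bias vanishes. The aim is a debiased estimator that is stable without propensity truncation. Its efficiency has been verified for small models, and its root-$n$ stability for large ones. We ask whether a single model class can both debias and stabilize. With known propensities, we compare the worst-case error $\tau$ under weak overlap and a correct outcome model with the worst-case error $\delta$ under good overlap and an arbitrary outcome regression. Truncation makes both of order $n^{-1/2}$. We show that every linear, ridge, kernel, or minimum-norm C-Learner, even with learned features, satisfies $\tau^2\delta\gtrsim 1/n$. For these learners, root-$n$ stability rules out double robustness, and the larger error is at least of order $n^{-1/3}$. The same cube-root bound holds for bounded convex classes that obey a uniform law of large numbers, with any convex penalty, if the guarantee must persist as the training fold grows. Both bounds are sharp. Nonconvex classes can escape them: adding one outlier parameter to a linear model gives root-$n$ error in both regimes without changing any weight.

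## 1 Introduction

Estimating a mean from selectively observed outcomes involves two competing risks. An average of fitted outcomes is biased when the outcome model is wrong. Augmented inverse propensity weighting (AIPW) removes this bias, but its correction is noisy when some propensity scores are small [2, 3]. The usual remedy is to truncate the scores.

Cai et al. [1] propose an alternative. Their C-Learner minimizes prediction error among the outcome models whose inverse-weighted residuals sum to zero on a held-out fold, and reports the average prediction. They prove efficiency and double robustness under strict overlap and conditions that limit how the fit depends on the held-out fold. For linear models, they verify the condition for efficiency when the dimension is $o(\sqrt n)$. They also prove root-$n$ consistency under deteriorating overlap, in a correctly specified Gaussian model whose dimension is proportional to $n$.

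These guarantees concern different model classes. *Can one class provide both debiasing and stability, and so do the work of truncation?* The question is particular to constrained learning. In AIPW, the class only determines an initial fit. In the C-Learner, it also determines how much of the correction reaches the estimate.

We show that the answer depends on the geometry of the class. For learners with a quadratic objective over a linear space, we find the exact frontier between the two error rates (Section 3.1). If such a learner has AIPW's root-$n$ rate under misspecification, its worst-case rate under weak overlap is no better than AIPW's. Other convex classes improve on this frontier, but bounded ones still face an $n^{-1/3}$ barrier (Section 3.2). The barrier arises because the flexibility needed to absorb noise in the constraint is also useful for fitting noise in the training fold. Nonconvex classes can separate these two uses and attain both root-$n$ rates (Section 4).

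**Related work.** The closest results are those of [1]. Besides the guarantees above, that paper shows that a square-integrable envelope gives finite mean squared error under arbitrary overlap. Our analysis of quadratic learners starts from its representation of the linear C-Learner as a plug-in plus a multiple of the AIPW correction.

Most other work on weak overlap modifies the weights or the correction, through trimming, clipping, or shrinkage [4–7]. Regularized and adaptive targeting project the correction onto a working model [8, 9]. These papers analyze particular procedures, whereas our lower bounds range over model classes. Our one-outlier learner acts much like soft thresholding of the correction, an idea studied for adaptation to misspecification by Bickel [10] and Armstrong, Kline, and Sun [11]. Its parametrization comes from mean-shift outlier models [12].

The literature on constrained empirical risk minimization gives upper bounds on the overfitting of constraints [13, 14]. We need lower bounds on this overfitting, and upper bounds that remain sharp when a few observations carry much of the weight. An undercorrection of relative order $d/n$, like the one in Section 3.1, also appears in the degrees-of-freedom adjustment for the debiased lasso [15]. Our proofs use a variant of offset Rademacher complexity [16] and a random-partition construction in the style of Robins and Ritov [17].

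## 2 Background

### 2.1 Missing Outcomes and the C-Learner

We observe independent copies of $(X,A,AY)$. The covariate $X$ has a fixed atomless distribution on a Euclidean space, $|Y|\le M$, and $A\mid X,Y\sim\mathrm{Bernoulli}(\pi(X))$ for a known propensity $\pi>0$. Write $w=A/\pi(X)$ and $\mu^\star(X)=P[Y\mid X]$. The target is $\psi=P[Y]$.

Let $P_{\rm eval}$ and $P_{\rm train}$ be the empirical measures of independent folds of sizes $n$ and $N\ge n$. For a class $\mathcal F$ and a penalty $J$, the C-Learner is

$$
\hat\mu^C\in\operatorname*{argmin}_{\mu\in\mathcal F}\Big\{P_{\rm train}[A(Y-\mu)^2]+J(\mu):\ P_{\rm eval}[w(Y-\mu)]=0\Big\},
\qquad \hat\psi=P_{\rm eval}[\hat\mu^C]. \tag{1}
$$

The class and penalty may change with $n$. The propensity enters only through the weights in the constraint. We assume that a measurable solution exists, that ties are broken without using the evaluation units with $A=0$, and that the suprema below are measurable. If no evaluation outcome is observed, we set $\hat\mu^C=0$. The constraint gives

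$$
\hat\psi=P_{\rm eval}[wY]-P_{\rm eval}[(w-1)\hat\mu^C]. \tag{2}
$$

### 2.2 Weak Overlap and Misspecification

We measure error by the risk $\mathbb E\min\{|\hat\psi-\psi|,1\}$, so our lower bounds cannot be driven by rare, very large errors. We consider two worst cases.

- The **weak-overlap risk** $\tau_{n,N}$ is the supremum over laws with constant $\mu^\star$, $P[\pi]\ge1/2$, and $\pi\ge n^{-1/2}$.
- The **misspecification risk** $\delta_{n,N}$ is the supremum over laws with $\pi\ge1/2$ and arbitrary $\mu^\star$.

In the first family, every model with an intercept is correct. The floor $n^{-1/2}$ is the overlap level of the example in Section 4.1 of [1].

With a constant outcome fit, the direct plug-in has $(\tau,\delta)\asymp(n^{-1/2},1)$ and AIPW has $(\tau,\delta)\asymp(n^{-1/4},n^{-1/2})$. AIPW with the propensity truncated below at $1/2$ has both risks of order $n^{-1/2}$. Any larger lower bound therefore reflects the form of (1), and not a lack of information in the data.

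Both families contain the law with $\pi\equiv1$ and $Y$ uniform on $\{-M,M\}$. There the constraint forces $\hat\psi=P_{\rm eval}[Y]$, so every C-Learner has

$$
\min\{\tau_{n,N},\delta_{n,N}\}\gtrsim n^{-1/2}. \tag{3}
$$

## 3 Lower Bounds over Model Classes

### 3.1 Quadratic Learners

**Definition 1 (Quadratic learner).** A C-Learner is *quadratic* if there are a function $\hat\mu$ and a positive semidefinite kernel $K$, computed from the training observations $(X_i,A_i,A_iY_i)$ alone, such that

$$
\hat\psi=P_{\rm eval}[\hat\mu]+s\,P_{\rm eval}[w(Y-\hat\mu)],
\qquad
s=\frac{\sum_{i,j}w_jK(X_i,X_j)}{\sum_{i,j}w_iw_jK(X_i,X_j)}, \tag{4}
$$

almost surely whenever some evaluation outcome is observed. The sums run over the evaluation fold.

For a linear model with features $\phi$, a quadratic penalty, and an invertible penalized Hessian $H$, the Lagrange conditions give (4) with $K(x,x')=\phi(x)^\top H^{-1}\phi(x')$. This includes least squares, ridge, and kernel ridge regression. For minimum-norm interpolation, a nullspace projection replaces $H^{-1}$ [1, Lemma 1]. The definition also allows cross-validated penalties, and neural networks whose last layer is refitted under the constraint.

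**Theorem 1 (Quadratic frontier).** *There is $c>0$, depending only on $M$, such that every sequence of quadratic learners and training sizes $N\ge n$ satisfies*

$$
\liminf_{n\to\infty}\ n\,\tau_{n,N}^2\,\delta_{n,N}\ge c.
$$

If $\tau=O(n^{-1/2})$, then $\delta$ stays bounded away from zero, even though the propensity is known and at least $1/2$. If $\delta=O(n^{-1/2})$, then $\tau\gtrsim n^{-1/4}$, which is the AIPW rate. In all cases, $\max\{\tau,\delta\}\gtrsim n^{-1/3}$.

### 3.2 Bounded Classes

We next consider classes for which (1) has no closed form.

**Assumption 1 (Bounded class with an intercept).** The model is $\mathcal F=\{a+f:a\in\mathbb R,\ f\in\mathcal G_n\}$ with penalty $J_n(f)$, where $\mathcal G_n$ and $J_n$ depend only on $n$. We have $0\in\mathcal G_n$, $J_n\ge J_n(0)=0$, and $|f|\le B$ for a fixed $B$. The quantities

$$
\Delta_{n,k}=\mathbb E\sup_{f\in\mathcal G_n}\Big|\frac1k\sum_{i\le k}f(X_i)-P[f]\Big|
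$$

satisfy $\Delta_{n,n}\to0$ and, for each $n$, $\lim_{k\to\infty}\Delta_{n,k}=0$. Finally, either (i) $\mathcal G_n$ and $J_n$ are convex, or (ii) $M\ge6000B$.

Case (i) includes Hölder balls on a cube and fixed $\ell_1$ balls over $e^{o(n)}$ bounded features. Case (ii) allows nonconvex classes, provided the outcomes can be large relative to their range. We have not optimized its constant.

**Theorem 2 (Cube-root barrier).** *Suppose Assumption 1 holds.*

*(a) If $\Delta_{n,n}=o(n^{-1/3})$, as for a fixed Donsker class, then $\liminf_n n^{1/3}\tau_{n,n}>0$.*

*(b) With no rate condition on $\Delta_{n,n}$,*

$$
\liminf_{n\to\infty}\ n^{1/3}\max\Big\{\tau_{n,n},\ \sup_{N\ge n}\delta_{n,N}\Big\}>0.
$$

The supremum in (b) requires the misspecification guarantee to survive when the same learner receives more training data. All the upper bounds in Section 4 meet this requirement.

### 3.3 Mechanism and Proof Sketch

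Both theorems use the same laws. Fix $\eta\le1/2$. Independently of $X$, a unit is *rarely observed* with probability $1/\{3(1-\eta)\}$, in which case its propensity is $\eta$. Otherwise its propensity is one. Then

$$
P[\pi]=2/3,\qquad \operatorname{Var}(w)=1/(3\eta).
$$

We pair this mechanism with two kinds of outcome.

- Under $Q_{\eta,\sigma}$, $Y$ is $\sigma$ times an independent fair sign, and $\psi=0$.
- Under $Q_\pm$, $\eta=1/2$, $Y=\pm M$ for rarely observed units, and $Y=\mp M$ for the others. Here $w$ is uniform on $\{0,1,2\}$ and $\psi=\pm M/3$.

The triple $(X,A,AY)$ has the same distribution under $Q_+$, $Q_-$, and every $Q_{\eta,M}$. In these laws the propensity depends on a variable outside the outcome model, as Section 4 of [1] allows. The next lemma transfers them to our setting.

**Lemma 1 (Reduction).** *The risk under $Q_\pm$ is at most $\delta_{n,N}$. If $\eta\ge n^{-1/2}$ and $\sigma\le M$, the risk under $Q_{\eta,\sigma}$ is at most $\tau_{n,N}$.*

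Put $m=n\eta$. Roughly $m$ evaluation observations carry a constant share of the weight, so the constraint has noise of order $m^{-1/2}$. Heuristically, a quadratic learner has an effective dimension $d$ and uses a multiplier of order $m/(m+d)$. When $m\asymp d$, it passes noise of order $d^{-1/2}$ into the estimate. When $m\asymp n$, it leaves a fraction of order $d/n$ of the plug-in's bias. Appendix A makes this precise for every kernel.

For general classes, a localized complexity replaces $d/n$. Subtract $P[f]$ from each $f$, and rescale outcomes and predictions by $1/(2B)$ and the penalty by its square. This changes the risks by at most constant factors, so we may assume $P[f]=0$ and $|f|\le1$. In these units, set

$$
\theta=\min\{1,M/3000\},\qquad \sigma=12\theta,
$$

so that $\theta=1$ in case (ii). With independent fair signs $\varepsilon_i$, define

$$
\rho_n=\frac1n+\mathbb E\sup_{f\in\mathcal G_n}\Big\{\frac{250\theta}{n}\sum_{i\le n}\varepsilon_if(X_i)-\frac23\theta P[f^2]-J_n(f)\Big\}.
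$$

For $\mu=a+f$ in $\mathcal H=\{a+f:|a|\le2,\ f\in\mathcal G_n\}$, let

$$
L(\mu)=P_{\rm train}[A(\mu^2-2Y\mu)]+J_n(f),\qquad D(\mu)=L(\mu)-\inf_{\mathcal H}L.
$$

Thus $D$ is the excess training objective. The main step bounds how far a nearly optimal fit can move its predictions at new points.

**Lemma 2 (Overfitting new points).** *Suppose Assumption 1 holds, and the training fold has size $n$ and law $Q_{\eta,\sigma}$. For $k\le n/2$ independent new covariates $X_j'$ and either sign,*

$$
\mathbb E\sup_{\mu\in\mathcal H}\Big\{\pm4\theta\sum_{j\le k}f(X_j')-2nD(\mu)\Big\}\le C(k\rho_n+1).
$$

The bound involves the complexity at sample size $n$, although only $k$ points are being fitted. Beyond an allowance of order $\rho_n$ per point, each unit of movement costs order $1/n$ in the training objective.

This explains the exponent. Absorbing the noise in the constraint requires total movement of order $\sqrt m$, at cost $\sqrt m/n$. Shifting the intercept costs $1/m$. The shift is cheaper once $m\gg n^{2/3}$, and it passes the noise into the estimate.

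**Proposition 1 (The C-Learner follows AIPW).** *Suppose Assumption 1 holds, $N=n$, and $n^{2/3}\ll m\ll\min\{n,\rho_n^{-2}\}$. Under $Q_{m/n,\sigma}$,*

$$
\hat\psi=P_{\rm eval}[wY]+o_P(m^{-1/2}),\qquad \sqrt{3m}\,\hat\psi\Rightarrow\mathcal N(0,\sigma^2).
$$

Here $P_{\rm eval}[wY]$ is AIPW with the true regression $\mu^\star=0$. A class can avoid this conclusion by having larger complexity, but that complexity then appears as error under misspecification.

**Proposition 2 (Complexity causes error).** *Under Assumption 1, $\rho_n\le C\sup_{N\ge n}\delta_{n,N}$ for all large $n$.*

Appendix B proves these three results and Theorem 2.

## 4 Attaining the Bounds

Our constructions add offsets at individual covariate values. Let $u$ be a finitely supported function, with $\|u\|_1=\sum_x|u(x)|$ and $\|u\|_2^2=\sum_xu(x)^2$. The optimizer chooses the support, so the classes themselves do not depend on the data.

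**Theorem 3 (Matching upper bounds).** *Consider models $\mu=a+u$ with $a\in\mathbb R$. The following bounds hold uniformly in $N\ge n$, for every choice of minimizer in (1).*

*(a) (Ridge offsets.) Let $u$ be unrestricted and $J=\|u\|_2^2/d$, where $\sqrt n\le d\le n$. The learner is quadratic, $\tau\lesssim d^{-1/2}$, and $\delta\lesssim d/n$.*

*(b) (A convex budget.) Let $J=0$, $\|u\|_1\le n^{1/3}$, and $\|u\|_\infty\le B$. Then $\tau\lesssim n^{-1/3}$ and $\delta\lesssim n^{-1/2}$.*

*(c) (One large offset.) Let $J=0$, and let $u$ be nonzero at no more than one point, with $\|u\|_\infty\le\Lambda$ and $1\le\Lambda\le\sqrt n$. Then $\tau\lesssim1/\Lambda$ and $\delta\lesssim n^{-1/2}$.*

*(d) (Offsets of fixed height.) Let $J=0$, and let $u$ equal $\pm6M$ at no more than $\sqrt n$ points and zero elsewhere. Then $\tau+\delta\lesssim n^{-1/2}$.*

*Parts (b) and (c) extend to $\mu=\beta^\top\phi+u$, where $\phi$ is a fixed bounded feature vector with first coordinate one, over laws with $P[\pi\phi\phi^\top]\succeq\kappa I$ for a fixed $\kappa>0$. In this extension:*

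- *The bound on $\tau$ holds whenever $\mu^\star$ is linear in $\phi$. In (c), it needs no lower bound on $\pi$.*
- *The bound on $\delta$ holds whenever $\pi\ge\eta$, for any fixed $\eta>0$.*
- *If $\mu^\star$ is linear and $\pi\ge\eta$, then (b), and (c) with $\Lambda=o(\sqrt n)$, have the efficient expansion $\hat\psi=P_{\rm eval}[\mu^\star+w(Y-\mu^\star)]+o_P(n^{-1/2})$.*

The proof is in Appendix C. Part (a) attains the whole frontier in Theorem 1. Its endpoints $d=\sqrt n$ and $d=n$ correspond to the two dimension scales studied in [1]. The class in (b) satisfies Assumption 1 and attains Theorem 2. Table 1 collects the resulting rates.

| Learners | Best $\tau$ when $\delta\asymp n^{-1/2}$ | Best $\max\{\tau,\delta\}$ |
|---|---|---|
| Quadratic (Definition 1) | $n^{-1/4}$ | $n^{-1/3}$ |
| Bounded convex (Assumption 1) | $n^{-1/3}$ | $n^{-1/3}$ |
| Unrestricted | $n^{-1/2}$ | $n^{-1/2}$ |

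*Table 1. Optimal orders of the risks, taken uniformly over $N\ge n$.*

The classes in (c) and (d) offer flexibility that the training fold can hardly use. One offset removes at most one squared training residual, yet a large offset can move the constraint substantially. Offsets of height $6M$ are too large to improve any ordinary training residual.

The class in (d) satisfies all of Assumption 1 except its last sentence, so that condition cannot be dropped. Its convex hull has $\Delta_{n,n}=O(n^{-1/2})$ and falls under Theorem 2(a). Convexifying this class therefore raises its weak-overlap risk from order $n^{-1/2}$ to at least order $n^{-1/3}$.

## 5 Discussion

The C-Learner gains stability by overfitting its constraint. For quadratic and bounded convex learners, the same overfitting limits how much bias the constraint removes, and no choice of class matches truncation in both regimes. A nonconvex class can match it by reserving flexibility for the evaluation fold.

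Our results are worst-case statements with known propensities, so they do not conflict with the empirical gains reported in [1]. The upper bounds and Proposition 1 pass directly to cross-fitted averages, while Theorems 1 and 2 are stated for one split. Classes built from the propensity itself, such as a targeting submodel, are outside their scope.

Two cases remain open. We do not know whether Theorem 2(b) holds with $\delta_{n,n}$ in place of the supremum over training sizes. We also do not know whether the barrier extends to all unbounded convex classes with nonquadratic penalties.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $Q$ be one of the stated laws. Partition the covariate space into $G$ cells of equal probability. Independently declare each cell rarely observed with the probability used in $Q$. Each assignment $\omega$ defines a law $P_\omega$ whose propensity is a function of $X$.

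When the $N+n$ covariates fall in distinct cells, their types are independent draws. The sample law averaged over $\omega$ is therefore within total variation $(N+n)^2/G$ of the sample law under $Q$.

As $G\to\infty$, $P_\omega[\pi]\to2/3$ and $\psi(P_\omega)\to\psi(Q)$ in probability. Thus $P_\omega$ belongs to the relevant family with probability tending to one. The loss is bounded and Lipschitz, which proves the claim. ∎

### A.2 The Effective Dimension

Suppose $n\tau^2\delta\to0$ along a subsequence. By (3), both $\tau$ and $\delta$ tend to zero. We ignore the event that no evaluation outcome is observed, which has probability $3^{-n}$ under the laws used here, and set $s=0$ on it.

Choose vectors with $\langle v_i,v_j\rangle=K(X_i,X_j)$ on the evaluation fold, and put

$$
\bar v=\frac1n\sum_iv_i,\qquad
\xi=\frac1n\sum_i(w_i-1)v_i,\qquad
d=\frac{n^{-1}\sum_i\|v_i\|^2}{\|\bar v\|^2},
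$$

with $d=\infty$ if $\bar v=0$. Under $Q_\pm$ and $Q_{\eta,M}$, the vectors $(v_i)$ have the same law and are independent of $(w_i)$. By (4),

$$
1-s=\frac{\|\xi\|^2+\langle\bar v,\xi\rangle}{\|\bar v\|^2+\|\xi\|^2+2\langle\bar v,\xi\rangle}. \tag{5}
$$

**Misspecification bounds the dimension.** Couple $Q_+$ and $Q_-$ with the same training triples, the same evaluation pairs $(X_i,w_i)$, and opposite evaluation outcomes. Let $T=P_{\rm eval}[wY]$ under $Q_+$. The two estimation errors differ by $2(sT-M/3)$, so Lemma 1 gives $sT-M/3=O_P(\delta)$. Since $T=M/3+O_P(n^{-1/2})$, (3) yields $1-s=O_P(\delta)$.

Now condition on $(v_i)$. The variables $w_i-1$ are independent and uniform on $\{-1,0,1\}$, and expanding the moments gives

$$
\mathbb E\|\xi\|^2=\frac{2}{3n^2}\sum_i\|v_i\|^2,\qquad
\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2.
$$

By the Paley–Zygmund inequality, $\|\xi\|^2$ is at least half its mean with probability at least $1/12$. By symmetry, with probability at least $1/24$ this holds together with $\langle\bar v,\xi\rangle\ge0$. On that event, (5) gives

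$$
1-s\ge\min\Big\{\frac12,\frac{\|\xi\|^2}{\|\bar v\|^2+\|\xi\|^2}\Big\}\ge\frac16\min\{1,d/n\}.
$$

The final bound also holds when $\bar v=0$, since then $s=0$. For fixed $t$ and large $n$, it follows that $\mathbb P(d\ge tn\delta)\le24\,\mathbb P(1-s\ge t\delta/6)$. Hence $d=O_P(n\delta)$.

**A small dimension passes on the noise.** Set $m=\sqrt{n\delta}/\tau$. Then $n\delta\ll m\ll\tau^{-2}$, and (3) gives $\sqrt n\ll m\ll n$. Under $Q_{m/n,M}$,

$$
\mathbb E\big[\|\xi\|^2/\|\bar v\|^2\mid(v_i)\big]=d/(3m)=o_P(1),
$$

so $s\to1$ in probability.

Flipping all evaluation outcomes preserves this law and changes $\hat\psi$ by $-2sP_{\rm eval}[wY]$. Lemma 1 therefore gives $P_{\rm eval}[wY]=O_P(\tau)=o_P(m^{-1/2})$. But Lindeberg's theorem gives $\sqrt{3m}\,P_{\rm eval}[wY]\Rightarrow\mathcal N(0,M^2)$, a contradiction.

Applying this argument to learners and training sizes that nearly minimize $\tau^2\delta$ at each $n$ gives a constant depending only on $M$. ∎

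## Appendix B. Proof of Theorem 2

We use the normalization of Section 3.3 and write $J=J_n$. Constants may depend on the rescaled $M$. Throughout, $P[\mu^2]=a^2+P[f^2]$.

### B.1 Preliminary Comparisons

For bounded random functions $V,W$ on an index set, write $V\preceq W$ if

$$
\mathbb E\sup\{V-\Omega\}\le\mathbb E\sup\{W-\Omega\}
$$

for every nonnegative function $\Omega$ on that set. By conditioning, the inequality also holds for an independent random $\Omega$. We use four standard comparisons, in which the $\zeta_i$ are i.i.d. random functions.

- **(F1)** $\mathbb E[W\mid\mathcal A]\preceq W$ for any $\sigma$-field $\mathcal A$. If $W$ is centered, $tW\preceq W$ for $0\le t\le1$. If $k\le l$, then $l^{-1}\sum_{i\le l}\zeta_i\preceq k^{-1}\sum_{i\le k}\zeta_i$.
- **(F2)** $\sum_i(\zeta_i-\mathbb E\zeta_i)\preceq2\sum_i\varepsilon_i\zeta_i$.
- **(F3)** If the $\zeta_i$ are centered, $\sum_i\varepsilon_i\zeta_i\preceq2\varepsilon_0\sum_i\zeta_i$.
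- **(F4)** For fixed points $x_i$ and $\lambda$-Lipschitz functions $g_i$, $\sum_i\varepsilon_ig_i(\mu(x_i))\preceq\lambda\sum_i\varepsilon_i\mu(x_i)$.

The first follows from Jensen's inequality, and the second is symmetrization. For the third, split the sum by sign, use convexity, and restore the missing centered terms by (F1). The fourth is the contraction inequality with an arbitrary additive term [18].

Under $Q_{\eta,\sigma}$, extend the training sample to an i.i.d. sequence and define

$$
S_l(\mu)=\sum_{i\le l}A_i\{2Y_i\mu(X_i)-\mu(X_i)^2\},\qquad
\Psi(v)=\sup_{\mathcal H}\{v-nJ\}.
$$

Then $S_n-nJ=-nL$. Taking $\mu=0$ shows that $\Psi(S_n)\ge0$ and $L\le D$.

**Lemma 3 (Localization).** *For $n\le l\le2n$, $\mathbb E\Psi(2S_l)\le Cn\rho_n$. There is also a function $\Gamma\ge0$ of the training fold, with $\mathbb E\Gamma\le C\rho_n$, such that every $\mu\in\mathcal H$ satisfies*

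$$
\tfrac23\theta P[\mu^2]+\theta\,|(P_{\rm train}-P)[A\mu]|\le2D(\mu)+\Gamma. \tag{6}
$$

*Proof.* For $t\in\{-1,0,1\}$, the function $g_i(z)=A_i(4Y_iz-2\theta z^2+t\theta z)$ is $61\theta$-Lipschitz on $[-3,3]$. Define

$$
Z_{l,t}=\sup_{\mathcal H}\Big\{\frac1n\sum_{i\le l}\big(g_i(\mu(X_i))-\mathbb Eg_i(\mu(X_i))\big)-\tfrac23\theta P[\mu^2]-J\Big\}\ge0.
$$

By (F2), (F4), and (F1), the centered sum is dominated by $(250\theta/n)\sum_{i\le n}\varepsilon_i\mu(X_i)$. The resulting supremum separates over $a$ and $f$, and the part over $a$ has expectation at most $C/n$. Hence $\mathbb EZ_{l,t}\le C\rho_n$.

We have $-2A\mu^2\le-2\theta A\mu^2$, and $A(4Y\mu-2\theta\mu^2)$ has mean $-\frac43\theta P[\mu^2]$. Thus $\Psi(2S_l)\le nZ_{l,0}$. The same two facts give

$$
\tfrac23\theta P[\mu^2]\pm\theta(P_{\rm train}-P)[A\mu]-2L(\mu)\le Z_{n,\pm1}.
$$

Take $\Gamma=Z_{n,1}+Z_{n,-1}$ and use $L\le D$. ∎

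Let $\mu_0=a_0+f_0\in\mathcal H$ be a function of the training fold with $D(\mu_0)\le1/n$, where $a_0$ is optimal in $[-2,2]$ given $f_0$. By (6),

$$
\mathbb E\,P[\mu_0^2]\le C\rho_n. \tag{7}
$$

### B.2 Proof of Lemma 2

**Adding training observations.** With $t=k/(n+2k)$,

$$
S_{n+k}=t\,(2S_{n+k})+(1-t)\,\frac{n}{n+k}S_{n+k}.
$$

By (F1), $\frac n{n+k}S_{n+k}\preceq S_n$. Convexity of $\Psi$ and Lemma 3 give

$$
\mathbb E\Psi(S_{n+k})-\mathbb E\Psi(S_n)\le t\,\mathbb E\Psi(2S_{n+k})\le Ck\rho_n.
$$

Write the $k$ added units as $(X_j',A_j',\sigma\varepsilon_j)$, and set

$$
V(\mu)=\sum_jA_j'\varepsilon_j\mu(X_j'),\qquad W(\mu)=\sum_jA_j'\mu(X_j')^2.
$$

The preceding bound reads

$$
\mathbb E\sup_{\mathcal H}\{2\sigma V-W-nD\}\le Ck\rho_n. \tag{8}
$$

**Reducing the quadratic term.** We claim that

$$
\mathbb E\sup_{\mathcal H}\{2\sigma V-\theta W-nD\}\le C(k\rho_n+1). \tag{9}
$$

If $\theta=1$, this follows from (8). Otherwise case (i) holds, so $\mathcal H$ and $D$ are convex. Put $h=\theta/2$ and $\mu_h=(1-h)\mu_0+h\mu$. Then

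$$
W(\mu_h)\le h\theta W(\mu)+2W(\mu_0),\qquad nD(\mu_h)\le hnD(\mu)+1.
$$

Evaluating at $\mu_h$ shows that the supremum in (8) is at least

$$
h\sup_{\mathcal H}\{2\sigma V-\theta W-nD\}+2\sigma(1-h)V(\mu_0)-2W(\mu_0)-1.
$$

Here $\mathbb EV(\mu_0)=0$, and $\mathbb EW(\mu_0)\le Ck\rho_n$ by (7). This proves (9).

**Removing the quadratic term.** Let $U=W-\frac23kP[\mu^2]$ and $\Xi(v)=\sup_{\mathcal H}\{v-2nD\}$. Since $k\le n/2$, (6) gives $\theta W\le\theta U+nD+k\Gamma$. Thus (9) implies

$$
\mathbb E\,\Xi(2\sigma V-\theta U)\le C(k\rho_n+1).
$$

The square is $6$-Lipschitz on $[-3,3]$. Applying (F2), and then (F4) to the units with $A_j'=1$, gives $\theta U\preceq12\theta V=\sigma V$. By convexity,

$$
\mathbb E\,\Xi(\sigma V)\le\tfrac12\mathbb E\,\Xi(2\sigma V-\theta U)+\tfrac12\mathbb E\,\Xi(\theta U)
\le C(k\rho_n+1)+\tfrac12\mathbb E\,\Xi(\sigma V).
$$

All terms are finite, so $\mathbb E\,\Xi(\sigma V)\le C(k\rho_n+1)$.

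Finally, $f=\mu-P[\mu]$ and $\mathbb EA_j'=2/3$. By (F2) and (F1),

$$
\pm4\theta\sum_jf(X_j')\preceq8\theta\sum_j\varepsilon_j\mu(X_j')\preceq\sigma V.
$$

This proves the lemma. ∎

### B.3 Proof of Proposition 1

Let $I$ be the set of evaluation units with $w_i=1/\eta$, and write $\hat\mu^C=\hat a+\hat f$. For every law in Section 3.3, (2) becomes

$$
\hat\psi=P_{\rm eval}[wY]-\hat a\,P_{\rm eval}[w-1]-\frac{1-\eta}{n\eta}\sum_{i\in I}\hat f(X_i)+\frac1n\sum_{i:A_i=0}\hat f(X_i). \tag{10}
$$

Given the weights, the covariates in the last sum are independent of $\hat f$. That term therefore has second moment at most $1/n$.

Now take $\eta=m/n$. Both $P_{\rm eval}[wY]$ and $P_{\rm eval}[w-1]$ are $O_P(m^{-1/2})$. The constraint and $|\hat f|\le1$ then give $|\hat a|\le1+o_P(1)$, so $\hat\mu^C\in\mathcal H$ with probability tending to one.

**The constraint is inexpensive.** With probability tending to one, the mean observed training outcome lies in $(-1,1)$. The intercept $a_0$ is then interior, and $P_{\rm train}[A(Y-\mu_0)]=0$. Since $P[A\mu_0]=\frac23a_0$, (6) gives

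$$
a_0=O_P(\rho_n+n^{-1/2})=o_P(m^{-1/2}).
$$

Given the training fold, $P_{\rm eval}[w\mu_0]$ has mean $a_0$ and variance $O(1/m)$. Therefore

$$
r:=P_{\rm eval}[w(Y-\mu_0)]/P_{\rm eval}[w]=O_P(m^{-1/2}).
$$

The model $\mu_0+r$ is feasible, and its objective exceeds that of $\mu_0$ by at most $r^2$. Hence $D(\hat\mu^C)\le r^2+1/n=O_P(1/m)$. By (6), $\hat a=o_P(1)$, so the second term in (10) is $o_P(m^{-1/2})$.

**The fit does not absorb the noise.** We have $|I|=O_P(m)=o_P(n)$. Conditional on $I$, with $|I|\le n/2$, the variables

$$
2+\sup_{\mathcal H}\Big\{\pm4\theta\sum_{i\in I}(f-f_0)(X_i)-2nD(\mu)\Big\}
$$

are nonnegative, as $\mu=\mu_0$ shows. By Lemma 2, their means are at most $C(|I|\rho_n+1)$. Also, $\sum_If_0(X_i)=O_P(\sqrt{m\rho_n})$ by (7). Evaluating the suprema at $\hat\mu^C$ yields

$$
\Big|\sum_{i\in I}\hat f(X_i)\Big|=O_P\Big(\frac nm+m\rho_n+\sqrt{m\rho_n}+1\Big)=o_P(\sqrt m).
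$$

Substitution into (10) proves the expansion, and Lindeberg's theorem gives the normal limit. ∎

### B.4 Proof of Proposition 2

Work under $Q_+$, fix a large $n$, and let $N\to\infty$. Write $\delta=\sup_N\delta_{n,N}$ and

$$
\Phi(v)=\sup_{f\in\mathcal G_n}\{v(f)-\tfrac23P[f^2]-J(f)\}.
$$

On linear functionals, $\Phi$ is convex and nonnegative, with $\Phi(0)=0$.

Let $k$ and $l$ count the evaluation units with $w=2$ and $w=1$. Let $e_2(f)$ and $e_1(f)$ be the averages of $f$ over these two groups. The event

$$
\mathcal E=\{0.9l\le k\le l,\ l\ge n/4\}
$$

depends only on the weights, and its probability tends to $1/2$ as $n\to\infty$. Put

$$
\alpha=\frac{2k}{2k+l},\qquad R=(2\alpha-1)M,\qquad e=\alpha e_2+(1-\alpha)e_1.
$$

On $\mathcal E$, we have $k\ge n/5$, $R\alpha\ge M/6$, and $\frac43(1-\alpha)\le\frac34\alpha$.

**The limiting program.** The constraint is $a=R-e(f)$, so every feasible model has $|a|\le M+1$. Since $\Delta_{n,N}\to0$, comparisons (F2)–(F4) show that the training loss converges to $\frac23(M^2+a^2+P[f^2])$ in $L_1$, uniformly over these models. Up to an error that vanishes in $L_1$, $\hat f$ therefore maximizes

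$$
G(f)=\tfrac23\{2Re(f)-e(f)^2-P[f^2]\}-J(f).
$$

Condition on weights in $\mathcal E$, and let $\gamma=\mathbb E[\Phi(R\alpha e_2)\mid w]$. We bound the maximum of $G$ from both sides.

For the lower bound, Jensen's inequality gives $\Delta_{n,j}\le(n/j)\Delta_{n,n}$ for $j\le n$. By the bounded differences inequality, $\sup_f|e(f)|\le R/2$ except with probability $O(1/n)$. When this bound holds, $\frac23(2Re-e^2)\ge Re$ wherever $e\ge0$, and hence $\sup G\ge\Phi(Re)$. We always have $\sup G\ge0$ and $\Phi(Re)\le M$. Since $\alpha e_2\preceq e$ by (F1),

$$
\mathbb E[\sup G\mid w]\ge\gamma-C/n.
$$

For the upper bound, dropping $-e^2$ gives

$$
G(\hat f)\le\tfrac43R\alpha\,e_2(\hat f)+\Phi\big(\tfrac43R(1-\alpha)e_1\big).
$$

Since $l\ge k$, (F1) gives $e_1\preceq e_2$. By convexity, the last term has conditional mean at most $\frac34\gamma$. Combining the two bounds,

$$
\mathbb E[\gamma1_{\mathcal E}]\le C\,\mathbb E\big[|e_2(\hat f)|1_{\mathcal E}\big]+C/n+o(1)\qquad(N\to\infty). \tag{11}
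$$

**Relating the overfit to the error.** In (10) with $\eta=1/2$, the third term is $-(k/n)e_2(\hat f)$. The first term differs from $\psi$ by $O(n^{-1/2})$ in $L_1$, and the second and fourth are $O(n^{-1/2})$ in $L_1$. Also $|\hat\psi-\psi|\le2M+2$, so $\mathbb E|\hat\psi-\psi|\le C\delta$ by Lemma 1. By (3) and (11), $\mathbb E[\gamma1_{\mathcal E}]\le C\delta$.

Let $\bar e(f)$ be the average of $f$ over $n$ independent covariates. On $\mathcal E$, (F1) gives $\gamma\ge\mathbb E\Phi(M\bar e/6)$, so $\mathbb E\Phi(M\bar e/6)\le C\delta$. Under $Q_-$, the sign of $R$ is reversed, and the same argument gives $\mathbb E\Phi(-M\bar e/6)\le C\delta$.

Since $250\theta\le M/12$, comparisons (F3) and (F1) yield

$$
\mathbb E\Phi(v)\le C\delta,\qquad v(f)=\frac{250\theta}{n}\sum_{i\le n}\varepsilon_if(X_i).
$$

If $\theta=1$, the left side is $\rho_n-1/n$. Otherwise the class and penalty are convex, so $\theta f\in\mathcal G_n$ and $J(\theta f)\le\theta J(f)$. Evaluating at $\theta f$ gives $\mathbb E\Phi(v)\ge\theta(\rho_n-1/n)$. In both cases, (3) gives $\rho_n\le C\delta$. ∎

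### B.5 Completing the Proof

Suppose either conclusion of Theorem 2 fails. Along a subsequence, $\tau_{n,n}=o(n^{-1/3})$ and $\rho_n=o(n^{-1/3})$. For (a), the second bound holds because (F3) gives $\rho_n\le1/n+500\Delta_{n,n}$. For (b), it follows from Proposition 2.

Along this subsequence, choose

$$
n^{2/3}\ll m\ll\min\{n,\rho_n^{-2},\tau_{n,n}^{-2}\}.
$$

By Proposition 1, the risk under $Q_{m/n,\sigma}$ is at least $cm^{-1/2}$, which eventually exceeds $\tau_{n,n}$. Since $m/n\ge n^{-1/2}$ and $\sigma\le M$, this contradicts Lemma 1. ∎

## Appendix C. Proof of Theorem 3

We treat the linear model $\beta^\top\phi+u$. The constant model is the case $\phi=1$ and $\kappa=1/2$. Almost surely, the sampled covariates are distinct.

We work on the event that $P_{\rm train}[A\phi\phi^\top]\succeq\kappa I/2$ and at least $\kappa n/2$ evaluation outcomes are observed. By Chebyshev's inequality, its complement contributes $O(1/n)$ to the risk. On this event, the least squares coefficient $\hat\beta$, fitted without offsets, is bounded. On the evaluation fold, put

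$$
p_i=\frac{w_i}{\sum_jw_j},\qquad r=\sum_ip_i\{Y_i-\hat\beta^\top\phi(X_i)\}.
$$

Then $r$ is bounded and $1/n\le\|p\|_2^2\le p_{\max}$. If $\pi\ge\eta$, we also have $p_{\max}\le C/(n\eta)$.

### C.1 Part (a): Ridge Offsets

Minimizing over the training offsets leaves $g(a-\hat\beta)^2$ plus a constant, where

$$
g=\frac{NP_{\rm train}[A]}{N+d}\in[1/8,1].
$$

The cheapest feasible evaluation offsets are $u(X_i)=p_i(\hat\beta+r-a)/\|p\|_2^2$, at cost $(\hat\beta+r-a)^2/(d\|p\|_2^2)$. Minimizing over $a$ gives

$$
\hat\psi=\hat\beta+sr,\qquad s=\frac{1+gd/n}{1+gd\|p\|_2^2}\in(0,1].
$$

This is (4) with $K(x,x')=1/g+d\,1\{x=x'\}$.

If $\mu^\star$ is constant, $s\sum_ip_i(Y_i-\psi)$ is conditionally centered with standard deviation at most $Ms\|p\|_2\le M/\sqrt{gd}$. The term $(1-s)(\hat\beta-\psi)$ is $O(n^{-1/2})$ in $L_1$. This proves the bound on $\tau$.

If $\pi\ge1/2$, then $\hat\beta+r=\sum_ip_iY_i$ is within $O(n^{-1/2})$ of $\psi$ in $L_1$, and $1-s\le d\|p\|_2^2\le Cd/n$. This proves the bound on $\delta$.

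### C.2 Parts (b)–(d): Unpenalized Offsets

Set $(\Lambda,b)=(n^{1/3},n^{1/3})$ in (b), $b=1$ in (c), and $(\Lambda,b)=(\sqrt n,1)$ in (d). In every case, $\|u\|_1\le C\Lambda$.

**Offsets move the constraint.** We first find an admissible $u$, supported on the evaluation fold, with

$$
\Big|r-\sum_ip_iu(X_i)\Big|\le(|r|-c\Lambda\|p\|_2^2)_++Cn^{-1/2}. \tag{12}
$$

Let $z$ be $r$ clipped to $[-\Lambda\|p\|_2^2,\Lambda\|p\|_2^2]$.

- In (b), take $u(X_i)=zp_i/\|p\|_2^2$. Then $\|u\|_1\le\Lambda$, and $\|u\|_\infty\le\Lambda p_{\max}\le Cn^{-1/6}\le B$ for large $n$.
- In (c), place the offset $z/p_{\max}$ at a unit of largest weight. This needs no lower bound on $\pi$.
- In (d), place offsets with the sign of $r$ at the largest weights, in order. Stop just before their weighted sum exceeds $|r|$ in magnitude, or when $j=\lfloor\sqrt n\rfloor$ have been used. Each step has size at most $6Mp_{\max}\le Cn^{-1/2}$. If $t$ is the sum of the $j$ largest $p_i$, then $\|p\|_2^2\le(p_{\max}+1/j)t$, so $t\ge c\sqrt n\|p\|_2^2$.

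Adding the remainder $r-\sum_ip_iu(X_i)$ to the intercept of $\hat\beta$ gives a feasible model. By the normal equations, its training loss exceeds that of $\hat\beta$ by at most the square of (12).

**Offsets do little for the training loss.** For any $\beta$, the observed training residuals $e_i=Y_i-\beta^\top\phi(X_i)$ satisfy $e_i^2\le C(1+\|\beta-\hat\beta\|^2)$. Offsets lower their sum of squares by at most $\sum_i\min\{e_i^2,2|e_iu(X_i)|\}$. In (b) and (c), this is at most $Cb(1+\|\beta-\hat\beta\|^2)$.

In (d), if $|\beta-\hat\beta|\le M$, then $|e_i|\le3M$ and offsets give no improvement. Otherwise the improvement is at most $9\sqrt n\,|\beta-\hat\beta|^2$.

Without offsets, the training loss at $\beta$ exceeds its minimum by at least $\kappa\|\beta-\hat\beta\|^2/2$. Comparing the solution $(\hat\beta^C,\hat u)$ with the feasible model above therefore gives, for large $n$,

$$
\|\hat\beta^C-\hat\beta\|\le C\Big\{(|r|-c\Lambda\|p\|_2^2)_++\sqrt{b/n}\Big\}. \tag{13}
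$$

In particular, $\hat\beta^C$ is bounded.

**Correct outcome model.** Suppose $\mu^\star=\beta^{\star\top}\phi$. On our event, $\|\hat\beta-\beta^\star\|$ is $O(n^{-1/2})$ in $L_1$, and

$$
|r|\le|r^\star|+C\|\hat\beta-\beta^\star\|,\qquad r^\star=\sum_ip_i\{Y_i-\mu^\star(X_i)\}.
$$

Given the evaluation covariates and indicators, $r^\star$ has second moment at most $M^2\|p\|_2^2$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ gives

$$
\mathbb E(|r^\star|-c\Lambda\|p\|_2^2)_+\le C/\Lambda.
$$

Since $|P_{\rm eval}[\hat u]|\le C\Lambda/n$, (13) bounds the risk by

$$
C\big(n^{-1/2}+1/\Lambda+\sqrt{b/n}+\Lambda/n\big).
$$

This is the stated bound on $\tau$ in each case.

**Good overlap.** Suppose $\pi\ge\eta$ for a fixed $\eta>0$. By (2),

$$
\hat\psi=P_{\rm eval}[wY]-P_{\rm eval}[(w-1)\phi]^\top\hat\beta^C+O\big(\Lambda/(n\eta)\big).
$$

Both $P_{\rm eval}[wY]-\psi$ and $P_{\rm eval}[(w-1)\phi]$ are $O(n^{-1/2})$ in $L_1$, and $\hat\beta^C$ is bounded. This proves the bounds on $\delta$.

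If the outcome model is also correct, then $r=o_P(1)$, and (13) gives $\hat\beta^C-\beta^\star=o_P(1)$. When $\Lambda=o(\sqrt n)$, replacing $\hat\beta^C$ by $\beta^\star$ in the last display gives the efficient expansion. ∎
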